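# Near-Optimal Safe Opponent Exploitation from Sampled Subgames

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time search can adapt a blueprint strategy to a weak opponent in a zero-sum game. Safe Exploitation Search (SES) does so with excess exploitability at most $2\Delta/(1-(2\tau+1)\alpha)$. Here $\Delta$ is the error of the blueprint's values, $\alpha$ is the exploitation level, and $\tau$ measures how far the opponent model is from equilibrium. This bound is never below $2\Delta$ and does not apply when $\tau$ is large. We introduce Planted Exploitation Search (PES), which places the current subgame in a random sample of subgames and refines them jointly. For every opponent model and risk allowance $\varepsilon\ge0$, sampling $Q\ge WH$ further subgames gives excess exploitability at most $\varepsilon+2\Delta\sqrt{WH/Q}$. The parameters $W$ and $H$ are structural: in flop poker they are controlled by the number of betting lines. We prove a matching lower bound for all search rules. As the sample grows, PES approaches the largest gain available to any refinement with the same allowance. A variant is never more exploitable than the blueprint and gains at least as much as OX-Search, at every sample size.

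## 1 Introduction

Strong agents for imperfect information games compute a coarse blueprint offline and refine it in the subgame reached during play [Burch et al., 2014, Moravčík et al., 2016, Brown and Sandholm, 2017]. The same step can adapt the strategy to a model of the opponent, provided the resulting risk is controlled.

Liu et al. [2022] proposed SES for this purpose. Let $\sigma_2^*$ be the least exploitable strategy that agrees with the blueprint outside the subgames. Their main theorem states that the refined strategy $\sigma_2'$ satisfies

$$\exp(\sigma_2')\le \exp(\sigma_2^*)+\frac{2\Delta}{1-(2\tau+1)\alpha}\qquad\text{if }(2\tau+1)\alpha<1. \tag{1}$$

OX-Search [Ge et al., 2024] later obtained a guarantee that does not depend on the model, but it is relative to the blueprint, which may be much worse than $\sigma_2^*$. Neither method is guaranteed to approach the best trade-off between **safety** and **opponent exploitation**.

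Both methods examine one subgame and protect each of its entry infosets separately. However, an opponent who acts before a public card is dealt collects only an average over the possible cards. A concession on one board can therefore be repaid on another. We show that a sample of boards is enough to coordinate such exchanges. Our algorithm, **Planted Exploitation Search (PES)**, replaces (1) by

$$\exp(\sigma_2')\le \exp(\sigma_2^*)+\Big(\sqrt{\tfrac{2H}{n}}+\tfrac{H}{3n}\Big)\Delta+\varepsilon, \tag{2}$$

while solving at most $1+nW$ subgames in expectation. The user chooses $n>0$ and $\varepsilon\ge0$. There is no condition on $\alpha$ or on the model, and the coefficient of $\Delta$ tends to zero as $n$ grows. The gain of PES approaches the Pareto frontier over *all* refinements, including those computed by solving every subgame together.

The additional subgames are necessary. No search rule improves the rate in (2) in general, and a rule that reads only the current subgame can miss almost all of the safely available gain. We also determine the exact worst-case constant of SES, which shows that no better analysis of SES could give (2).

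## 2 Related work

**Search in imperfect information games.** Subgame solving with estimated values has excess exploitability at most $2\Delta$ [Moravčík et al., 2016, Brown and Sandholm, 2017]. Kubíček et al. [2026] observe that the standard gadgets may have no equilibrium that is an optimal continuation, and they improve the selection among gadget equilibria. Ge et al. [2023] subsample states within the current subgame, whereas we sample subgames that are known not to have occurred. Online outcome sampling [Lisý et al., 2015] also samples off the current path with importance weights, as part of a regret minimization run on the whole game.

**Opponent exploitation.** Safe best responses [McCracken and Bowling, 2004, Ganzfried and Sandholm, 2015] and restricted Nash responses (RNR) [Johanson et al., 2007] attain the Pareto frontier by solving the whole game. We apply their objectives to a sampled game. Li and Huang [2026] certify restricted responses using full-tree best responses.

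Besides SES and OX-Search, the closest work is that of Milec et al. [2024]. They point out the restricted range of (1) and show that standard gadgets mismeasure exploitability. Their remedy is to keep the trunk in the gadget, which we also do. Their algorithm calls a range-dependent value function at the exits from the current path, and its error terms multiply the error of that function by counts of infosets. PES needs only fixed value estimates, and its error vanishes with the sample size however poor these estimates are.

**Sampling.** Our sampled payoffs are the baseline-corrected values of Schmid et al. [2019], and our multi-level sample resembles sparse sampling [Kearns et al., 2002]. Hiding the real input among random replicas is an idea from mechanism design [Hartline et al., 2011]. A related symmetry argument is used for online packing programs [Kesselheim et al., 2014]. Our contribution is to turn these ideas into a safe subgame search and to analyze it tightly.

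## 3 Notations and background

Let $G$ be a finite two-player zero-sum game with perfect recall. Player 2 (P2) searches, and player 1 (P1) is the opponent. We write $u$ for P1's payoff, which lies in an interval of length $U$.

A **subgame** is a set of nodes that is closed under descendants and contains every infoset it meets. Its roots are partitioned into P1's augmented infosets, called **top infosets**. As usual, perfect recall covers these too. The nodes of a top infoset share P1's past observations and actions, and P1 remembers each top infoset it has passed.

Fix a blueprint $\sigma_2$ and a family $\mathbb S$ of disjoint subgames. The rest of $G$ is the **trunk**. A **refinement** $x=(x_S)_{S\in\mathbb S}$ follows $\sigma_2$ in the trunk and the sequence-form strategy $x_S$ in $S$. Refinements form a convex set. For a strategy $y$ of P1,

$$u(y,x)=u_0(y)+\sum_{S\in\mathbb S}u_S(y,x_S),$$

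where $u_0$ collects the trunk leaves and $u_S$ is affine in $x_S$. Put $\Phi(x)=\max_y u(y,x)$. The **exploitability** $\exp(x)$ is $\Phi(x)$ minus the value of $G$. Let $\langle\sigma_1^*,\sigma_2^*\rangle$ be an equilibrium of the game in which P2 is restricted to refinements, and let $\Phi^*=\Phi(\sigma_2^*)$.

For a top infoset $I$, let $y_I$ be the product of P1's action probabilities on the way to $I$. Let $w_I$ be the total reach contribution of chance and $\sigma_2$, so that $I$ is reached with probability $y_Iw_I$. We discard top infosets with $w_I=0$ and subgames that have no others. Let $u^{y,x}(I)$ be P1's expected payoff from $I$, with its nodes weighted in proportion to these contributions. The **counterfactual best response value** is $CBV^x(I)=\max_y u^{y,x}(I)$.

The search receives estimates $v(I)$, lying in the payoff interval, for the top infosets of $\mathbb S$. For a refinement $z$, define

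$$\Delta(z)=\max_I|CBV^z(I)-v(I)|,\qquad \Delta=\Delta(\sigma_2^*).$$

When $v$ consists of the blueprint's counterfactual values, this is the $\Delta$ of (1).

The **opponent model** fixes P1's trunk strategy. Inside the subgames, P1 either best responds, as in SES, or follows a fixed strategy, as in RNR. All our results hold under both conventions. Let $Y$ be the set of P1 strategies that agree with the model wherever it is fixed, and define

$$L(x)=\max_{y\in Y}u(y,x),\qquad \mathrm{gain}(x)=\Phi^*-L(x),$$

$$\mathrm{OPT}(\varepsilon)=\max\{\mathrm{gain}(z):\ z\text{ a refinement},\ \exp(z)\le\exp(\sigma_2^*)+\varepsilon\}.$$

The function $\mathrm{OPT}$ is the Pareto frontier. It is nonnegative because $L\le\Phi$.

**Levels.** To handle several rounds of public cards, we allow nested families $\mathbb S_0=\{G\},\mathbb S_1,\dots,\mathbb S_d=\mathbb S$. Each consists of disjoint subgames, and each member of $\mathbb S_j$ lies in a member of $\mathbb S_{j-1}$, its parent. The choice $d=1$ is available in every game.

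Let $\mathcal I_j$ be the set of top infosets of level $j$, with $\mathcal I_0$ consisting of the root. For $J\in\mathcal I_j$ and $j<d$,

$$u^{y,x}(J)=g_J(y)+\sum_{I}P_y(I\mid J)\,u^{y,x}(I). \tag{3}$$

The sum runs over the $I\in\mathcal I_{j+1}$ below $J$, and $g_J$ collects the leaves outside level $j+1$. The probabilities $P_y(I\mid J)$ sum to at most one and satisfy $y_Jw_JP_y(I\mid J)=y_Iw_I$. By perfect recall, P1 can optimize below each $I$ separately, so

$$CBV^x(J)=\max_y\Big[g_J(y)+\sum_I P_y(I\mid J)\,CBV^x(I)\Big]. \tag{4}$$

We extend $v$ to all levels offline by the same recursion. The recursion is monotone and nonexpansive in the maximum norm. Hence $|CBV^z-v|\le\Delta(z)$ at every level.

**Definition 3.1.** The **origin** of $I\in\mathcal I_j$ is the pair consisting of the top infoset of level $j-1$ above $I$ and P1's sequence of infosets and actions leading to $I$. For an origin $a$, let $w_a$ be the sum of $w_I$ over the $I\in\mathcal I_j$ with origin $a$. Let $P(S\mid a)$ be the fraction of this sum that lies in $S\in\mathbb S_j$. Put

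$$s_S=\max_aP(S\mid a),\qquad W_j=\max_{S'\in\mathbb S_{j-1}}\ \sum_{S\text{ child of }S'}s_S,$$

$$M=\max_{1\le j\le d}\sum_{I\in\mathcal I_j}w_I,\qquad H=\max\{1,\ln M\}.$$

For $d=1$ we write $W=W_1$.

The width $W$ measures P1's control over which subgame is reached. Its logarithm is the maximal leakage [Issa et al., 2020] from the origin to the subgame. The parameter $H$ is small in shallow trunks. If P1 acts at most $k$ times in the trunk, with at most $b$ actions each time, then its uniform strategy has $y_I\ge b^{-k}$, so $M\le b^k$.

## 4 Method

### 4.1 Planted Exploitation Search

Fix $n>0$. Give each subgame $S$ of levels $1,\dots,d$ an independent coin $\xi_S\in\{0,1\}$ with mean $q_S=\min\{1,ns_S\}$. Define

$$\omega_G=1,\qquad \omega_S=\omega_{\mathrm{parent}(S)}\,\xi_S/q_S.$$

We say that $S$ is **retained** if $\omega_S>0$. Every weight has mean one. For a top infoset $I$ of $S$, write $\omega_I=\omega_S$ and $\omega_I^-=\omega_{\mathrm{parent}(S)}$.

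The **sampled game** changes the payoffs of $G$. A leaf $\zeta$ whose path passes through top infosets $I_1,\dots,I_k$ of levels $1,\dots,k$, and no others, pays

$$\bar u(\zeta)=u(\zeta)+\sum_{j=1}^k(\omega_{I_j}-\omega_{I_j}^-)\big(u(\zeta)-v(I_j)\big). \tag{5}$$

For $d=1$, a dropped subgame pays $v(I)$ and a retained one pays $v(I)+(u(\zeta)-v(I))/q_S$.

Let $\bar\Phi(x)=\max_y\bar u(y,x)$, $\bar L(x)=\max_{y\in Y}\bar u(y,x)$ and $\mu=\min_x\bar\Phi(x)$. Given $\alpha\in[0,1]$ and $\varepsilon\in[0,\infty]$, PES solves

$$\min_x\ (1-\alpha)\bar\Phi(x)+\alpha\bar L(x)\quad\text{subject to}\quad\bar\Phi(x)\le B, \tag{6}$$

with $B=\mu+\varepsilon$ unless stated otherwise.

When play reaches $S\in\mathbb S$, PES *plants* $S$: it sets the coins of $S$ and its ancestors to one and draws the other coins privately. It then solves (6) and plays the component $\bar x_S$ of the solution. **The solver is not told which retained subgame is the real one**, so ties are broken as a function of the sample alone. We write $\sigma_2'$ for the refinement that this randomized procedure implements. Set

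$$\kappa_0=\sqrt{\frac{2H}{n}}+\frac{H}{3n},\qquad\kappa=(1+\kappa_0)^d-1. \tag{7}$$

**Theorem 4.1.** *(safety) For every opponent model, every $\alpha\in[0,1]$, every $\varepsilon\ge0$ and every refinement $z$,*

$$\exp(\sigma_2')\le\exp(z)+\kappa\Delta(z)+\varepsilon. \tag{8}$$

*In particular, $\exp(\sigma_2')\le\exp(\sigma_2^*)+\kappa\Delta+\varepsilon$. Whichever subgame is reached, PES retains at most $\prod_{i\le j}(1+nW_i)$ subgames of level $j$ in expectation.*

Appendix B.1 contains the proof. The case $d=1$ gives (2). The algorithm does not need to know $\Delta$. If the estimates are the exact values of $\sigma_2^*$, sampling adds no risk at any sample size.

As an example, take Flop Hold'em with search starting at the flop, the larger benchmark of Liu et al. [2022]. If $T$ betting lines reach the flop, there are $22100\,T$ subgames. An origin determines the line, and a flop has probability at most $1/\binom{48}{3}$ given both hands. Thus $W<1.28\,T$ and $M\le T$. With at most three raises before the flop, $T\le7$. Taking $n=100$ then gives $\kappa<0.21$ from fewer than $0.6\%$ of the subgames in expectation. The coefficient in (1) is at least $2$.

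**Theorem 4.2.** *(opponent exploitation)*

*(i) If $\varepsilon=\infty$, then every refinement $z$ satisfies*

$$\alpha\,\mathrm{gain}(\sigma_2')-(1-\alpha)\exp(\sigma_2')\ \ge\ \alpha\,\mathrm{gain}(z)-(1-\alpha)\big(\exp(z)+\kappa\Delta(z)\big). \tag{9}$$

*(ii) If $\alpha=1$ and $0<\varepsilon<\infty$, then*

$$\mathrm{gain}(\sigma_2')\ \ge\ \Big(1-\frac{2\kappa U}{\varepsilon}\Big)\mathrm{OPT}(\varepsilon)-2\kappa U. \tag{10}$$

Appendix B.2 contains the proof. For $\alpha<1$, part (i) is approximate Pareto optimality: a refinement $z$ that gains as much as PES can be safer by at most $\kappa\Delta(z)$. This applies in particular to the output of SES. Part (ii) holds together with (8), so PES approaches the frontier under a risk bound chosen in advance.

Model errors do not affect (8). Under the SES convention, suppose the true and modeled distributions over trunk leaves and top infosets of $\mathbb S$ are within total variation distance $\eta$. Then every gain changes by at most $\eta U$.

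Ge et al. [2024] ask for *adaptation safety*, meaning $\exp(\sigma_2')\le\exp(\sigma_2)$. The OX-Search program enforces it by keeping the $CBV$ of every top infoset at or below its blueprint value.

**Theorem 4.3.** *(adaptation safety) Let $v=CBV^{\sigma_2}$, $\alpha=1$ and $B=\Phi(\sigma_2)$. For every $n>0$, program (6) is always feasible and:*

*(i) $\exp(\sigma_2')\le\exp(\sigma_2)$;*

*(ii) $\mathrm{gain}(\sigma_2')\ge\mathrm{gain}(z)$ for every refinement $z$ with $CBV^z\le CBV^{\sigma_2}$ on $\mathcal I_d$;*

*(iii) if $\varepsilon_0=\exp(\sigma_2)-\exp(\sigma_2^*)>0$, then (10) holds with $\varepsilon=\varepsilon_0$.*

Appendix B.3 contains the proof. By (ii), PES gains at least as much as the exact solution of the OX-Search program on every instance. By (iii), it approaches the best adaptation-safe refinement.

### 4.2 Gadget Game

The sampled game is built in three steps.

1. Replace P2's trunk decisions by chance moves that follow $\sigma_2$.
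2. Change the payoffs according to (5).
3. Replace each maximal dropped subgame by leaves. This is valid because (5) is constant below each of its top infosets.

Dropped top infosets with a common origin merge into a single payoff term. This term is obtained by subtracting the retained contributions from totals stored offline, so dropped subgames are never traversed.

For $B=\infty$, add a chance move hidden from P2. With probability $\alpha$ it restricts P1 to $Y$, and otherwise it leaves P1 free. This is the RNR construction, and P2's equilibrium strategies are the solutions of (6). For finite $B$, dualizing P1's best response turns both $\mu$ and (6) into sequence-form linear programs [Koller et al., 1994]. Pseudocode is given in Appendix A.

## 5 Comparisons and lower bounds

A **$Q$-query rule** knows the trunk, the estimates and the model. On reaching a subgame, it reads that subgame and adaptively reads at most $Q$ others in expectation. It may randomize and use unlimited computation. SES and OX-Search are $0$-query rules. PES with $d=1$ is an $nW$-query rule. The results below are proved in Appendices B.4–B.6.

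### 5.1 Comparison with SES

In each subgame, SES minimizes

$$(1-\alpha)\max_I\big(CBV^x(I)-v(I)\big)+\alpha\sum_I\hat p(I)\,CBV^x(I),$$

where $\hat p$ is the modeled entry distribution. As in (1), assume that the entry distribution $\tilde p$ under $\sigma_1^*$ is defined in each subgame and that $|\hat p(I)-\tilde p(I)|\le\tau\tilde p(I)$.

**Proposition 5.1.** *If $(1+\tau)\alpha<1$, the output of SES has exploitability at most*

$$\exp(\sigma_2^*)+\frac{2(1-\alpha)}{1-(1+\tau)\alpha}\,\Delta.$$

*For $\alpha\in(0,1)$ and $\tau>0$, this coefficient is the best possible, and no finite coefficient is valid when $(1+\tau)\alpha\ge1$.*

This sharpens (1). It also shows that the factor $2$ and the breakdown for large $\tau$ are properties of SES itself.

### 5.2 Comparison with single-subgame search

**Proposition 5.2.** *For every $m\ge1$ there are games $G^+$ and $G^-$, each with $m+1$ subgames, an exact equilibrium blueprint, $d=1$, $\Delta=0$, $W=3/2$, $M=3$ and $U=2$, with the following property. In $G^+$, $\mathrm{OPT}(0)=1$. Yet every $0$-query rule with exploitability at most $\varepsilon$ in $G^-$ has gain at most $2\varepsilon$ in $G^+$.*

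For $0<\varepsilon\le1$, Theorems 4.1 and 4.2 show that PES has exploitability at most $\varepsilon$ in both games and gains at least $0.9$ in $G^+$. It needs $O(\varepsilon^{-2})$ subgames for this, whatever $m$ is.

### 5.3 Optimality of the rate

**Theorem 5.3.** *(lower bound) Let $K\ge T\ge1$ be integers, and let $\Delta,Q>0$. For every $Q$-query rule there is a game with $d=1$, $W=T+1$, $M=TK+1$ and value error $\Delta$ in which the rule's strategy has exploitability at least*

$$\exp(\sigma_2^*)+\frac{\Delta}{200}\min\Big\{1,\sqrt{\frac{WH}{Q}}\Big\}.$$

For $Q\ge WH$, PES with $n=Q/W$ and $\varepsilon=0$ has excess exploitability at most $2\Delta\sqrt{WH/Q}$. For smaller $Q$, maxmargin search (SES with $\alpha=0$) achieves $2\Delta$. For these parameters, the minimax excess exploitability is therefore $\Theta\big(\Delta\min\{1,\sqrt{WH/Q}\}\big)$.

## 6 Conclusion

Refining the current subgame together with a random sample of others removes the opponent model from the safety bound. It also drives the coefficient of the value error to zero at the optimal rate and brings the gain close to the Pareto frontier.

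The price is a larger real-time problem than that of SES. If P1 can steer play into each subgame separately, $W$ can equal $|\mathbb S|$ and sampling saves nothing. Our bound on the sample size is exponential in $d$, and the lower bound covers only $d=1$ with $K\ge T$. We do not know whether the dependence on $\varepsilon$ in (10) is optimal. As in SES, P2's trunk strategy stays fixed. The results are theoretical, and we have not evaluated PES experimentally.

# A Algorithm

**Algorithm 1** Planted Exploitation Search

1. Offline, extend $v$ by (4) and compute the probabilities $q_S$.
2. Follow $\sigma_2$ until play enters some $S\in\mathbb S$.
3. Set the coins of $S$ and its ancestors to one.
4. For $j=1,\dots,d$, draw the remaining coins of the children of retained subgames of level $j-1$.
5. Build the sampled game with the weights $\omega$, using the original $q$'s for planted subgames too.
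6. Solve (6) by a procedure that does not depend on which subgame was planted.
7. Play $\bar x_S$ until the game ends.

# B Proofs

In B.1–B.3, expectations are over independent coins without planting, and $\bar x$ is the solver's output as a function of the sample.

## B.1 Proof of Theorem 4.1

Averaging (5) over the leaves gives

$$\bar u(y,x)=u(y,x)+\sum_{j=1}^d\sum_{I\in\mathcal I_j}y_Iw_I(\omega_I-\omega_I^-)\big(u^{y,x}(I)-v(I)\big). \tag{11}$$

The coefficient of $u(\zeta)$ in (5) telescopes to $\omega_{I_k}$. So we also have

$$\bar u(y,x)=c(y)+\sum_{S\in\mathbb S}\omega_S\,u_S(y,x_S), \tag{12}$$

where $c(y)$ depends only on the sample and on P1's trunk moves. All weights have mean one, so $\mathbb E\,c(y)=u_0(y)$.

**Lemma B.1.** *(planting) $\Phi(\sigma_2')\le\mathbb E\,\bar\Phi(\bar x)$ and $L(\sigma_2')\le\mathbb E\,\bar L(\bar x)$.*

**Proof:** Planting $S$ draws the coins conditionally on $\omega_S>0$, and $\omega_S=\mathbf 1\{\omega_S>0\}/\Pr(\omega_S>0)$. A mixture of sequence-form strategies is equivalent to its mean. Therefore

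$$(\sigma_2')_S=\mathbb E[\bar x_S\mid\omega_S>0]=\mathbb E[\omega_S\bar x_S].$$

By (12), $u(y,\sigma_2')=\mathbb E\,\bar u(y,\bar x)$ for every fixed $y$. The integrand is at most $\bar\Phi(\bar x)$, and it is at most $\bar L(\bar x)$ if $y\in Y$. Maximizing over $y$ gives both claims. ∎

For a real function $f$ on the top infosets of all levels, define

$$N_j(f)=\max_y\Big[\sum_{I\in\mathcal I_j}y_Iw_I(\omega_I-\omega_I^-)f(I)\Big]^+,\qquad N(f)=\sum_{j=1}^dN_j(f).$$

**Lemma B.2.** *For every refinement $z$ and every sample, $\bar\Phi(z)\le\Phi(z)+N(CBV^z-v)$.*

**Proof:** Fix $y$ and put $R_I=y_Iw_I\big(CBV^z(I)-u^{y,z}(I)\big)\ge0$. By (3) and (4),

$$R_J\ge\sum_{I\text{ child of }J}R_I, \tag{13}$$

where the children of $J$ are the top infosets of the next level below $J$. The sum is empty at level $d$. Since $u(y,z)=\Phi(z)-R_{\rm root}$, equation (11) gives

$$\bar u(y,z)\le\Phi(z)+N(CBV^z-v)-\Big[R_{\rm root}+\sum_{j=1}^d\sum_{I\in\mathcal I_j}(\omega_I-\omega_I^-)R_I\Big].$$

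The bracket equals $\sum_{j=0}^d\sum_{J\in\mathcal I_j}\omega_J\big(R_J-\sum_{I\text{ child of }J}R_I\big)$, which is nonnegative by (13). ∎

**Lemma B.3.** *If $f$ does not depend on the sample, then $\mathbb E\,N(f)\le\kappa\|f\|_\infty$.*

**Proof:** By scaling, assume $\|f\|_\infty\le1$. Fix a level $j$. Top infosets with the same origin $a$ share the values $y_I=y_a\le1$ and $\omega_I^-=\omega_a$. Hence

$$\sum_{I\in\mathcal I_j}y_Iw_I(\omega_I-\omega_I^-)f(I)=\sum_ay_aw_a\omega_aZ_a,\qquad Z_a=\sum_{S\in\mathbb S_j}\Big(\frac{\xi_S}{q_S}-1\Big)f_{a,S},$$

for constants with $|f_{a,S}|\le P(S\mid a)$. The variable $Z_a$ uses only coins of level $j$, so it is independent of $\omega_a$.

*One origin.* Terms with $q_S=1$ vanish. Every other term has $q_S\ge nP(S\mid a)$. It therefore has mean zero, absolute value at most $1/n$, and variance at most $P(S\mid a)/n$. The total variance is at most $1/n$. Bernstein's bound on the moment generating function [Boucheron et al., 2013, Chapter 2] gives

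$$\ln\mathbb E\,e^{\lambda Z_a}\le\psi(\lambda):=\frac{\lambda^2}{2n(1-\lambda/(3n))}\qquad(0<\lambda<3n).$$

Choose $1/\lambda=1/(3n)+1/\sqrt{2nH}$. Substitution shows that $\lambda\kappa_0=H+\psi(\lambda)$. Since $H\ge1$, we have $\kappa_0\ge1/\lambda$.

*All origins of one level.* Let $A_j=\max_y\sum_{I\in\mathcal I_j}y_Iw_I\omega_I$, so that $A_0=1$. The probabilities in (3) sum to at most one, so $\sum_ay_aw_a\omega_a\le A_{j-1}$. The inequality $s\le e^s-1$ gives

$$Z_a\le\Big(\kappa_0-\frac1\lambda\Big)+\frac1\lambda e^{\lambda(Z_a-\kappa_0)}.$$

Both terms on the right are nonnegative. Using $y_a\le1$ in the second, we obtain

$$N_j(f)\le\Big(\kappa_0-\frac1\lambda\Big)A_{j-1}+\frac1\lambda\sum_aw_a\omega_ae^{\lambda(Z_a-\kappa_0)}.$$

The last sum has expectation at most $Me^{\psi(\lambda)-\lambda\kappa_0}=Me^{-H}\le1$. Thus

$$\mathbb E\,N_j(f)\le\kappa_0\max\{1,\mathbb E A_{j-1}\}. \tag{14}$$

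*Induction over levels.* We have $A_j\le A_{j-1}+N_j(\mathbf 1)$. Applying (14) to $f=\mathbf 1$ gives $\mathbb EA_j\le(1+\kappa_0)^j$ by induction. Summing (14) now yields

$$\mathbb E\,N(f)\le\sum_{j=1}^d\kappa_0(1+\kappa_0)^{j-1}=\kappa.\qquad∎$$

**Proof of the theorem:** Feasibility gives $\bar\Phi(\bar x)\le\mu+\varepsilon\le\bar\Phi(z)+\varepsilon$. By Lemmas B.1–B.3,

$$\Phi(\sigma_2')\le\mathbb E\,\bar\Phi(z)+\varepsilon\le\Phi(z)+\kappa\Delta(z)+\varepsilon.$$

Subtracting the value of $G$ proves (8).

A retained subgame of level $i-1$ has at most one planted child. Conditionally on the earlier coins, it has at most $nW_i$ other retained children in expectation. The bound on the sample size follows by induction. ∎

## B.2 Proof of Theorem 4.2

For a fixed refinement $z$, one strategy $y_z\in Y$ attains $L(z)$ and also attains $\bar L(z)$ for every sample. This is immediate if $Y$ is a singleton. Otherwise, let $y_z$ follow the model in the trunk and best respond in each subgame, and use (12) with $\omega_S\ge0$. Consequently $\mathbb E\,\bar L(z)=L(z)$.

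**Part (i).** By Lemma B.1, the optimality of $\bar x$, and Lemmas B.2 and B.3,

$$\begin{aligned}(1-\alpha)\Phi(\sigma_2')+\alpha L(\sigma_2')&\le\mathbb E\big[(1-\alpha)\bar\Phi(z)+\alpha\bar L(z)\big]\\&\le(1-\alpha)\big(\Phi(z)+\kappa\Delta(z)\big)+\alpha L(z).\end{aligned}$$

Rearranging gives (9).

**Part (ii).** Let $z$ attain $\mathrm{OPT}(\varepsilon)$, and let $x^0$ minimize $\bar\Phi$. Define

$$E_1=N(CBV^z-v),\qquad E_2=N(CBV^{\sigma_2^*}-v),$$

$$E_3=N(v-CBV^{\sigma_2^*}),\qquad E_4=N(u^{y_z,z}-v).$$

Each is nonnegative and has mean at most $\kappa U$. Lemma B.2 and (11) give

$$\bar\Phi(z)\le\Phi^*+\varepsilon+E_1,\qquad\mu\le\Phi^*+E_2,\qquad\bar L(z)\le L(z)+E_4. \tag{15}$$

We also need a lower bound on $\mu$. Since $\sigma_2^*$ best responds to $\sigma_1^*$, it minimizes each $u_S(\sigma_1^*,\cdot)$ separately. By (12), it therefore minimizes $\bar u(\sigma_1^*,\cdot)$. Since $\sigma_1^*$ best responds to $\sigma_2^*$, inequality (13) shows that $u^{\sigma_1^*,\sigma_2^*}(I)=CBV^{\sigma_2^*}(I)$ at every top infoset reached by $\sigma_1^*$. Equation (11) now gives

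$$\mu\ge\bar u(\sigma_1^*,\sigma_2^*)\ge\Phi^*-E_3.$$

Put $t=[1-(E_1+E_3)/\varepsilon]^+$ and $x^t=tz+(1-t)x^0$. By convexity,

$$\bar\Phi(x^t)\le\mu+t(\varepsilon+E_1+E_3)\le\mu+\varepsilon,$$

so $x^t$ is feasible. Using $\bar L(x^0)\le\bar\Phi(x^0)=\mu$ and (15),

$$\bar L(\bar x)\le\bar L(x^t)\le t\bar L(z)+(1-t)\mu\le\Phi^*-t\,\mathrm{OPT}(\varepsilon)+E_2+E_4. \tag{16}$$

Take expectations and apply Lemma B.1. Since $\mathbb E\,t\ge1-2\kappa U/\varepsilon$ and $\mathrm{OPT}(\varepsilon)\ge0$, we obtain (10). ∎

## B.3 Proof of Theorem 4.3

Here $v=CBV^{\sigma_2}$ at all levels. Lemma B.2 gives $\bar\Phi(\sigma_2)\le B$ for every sample, so (6) is feasible. Lemma B.1 then gives (i).

By (12), $\bar\Phi(x)$ is the maximum over P1's trunk strategies of

$$c(y)+\sum_{I\in\mathcal I_d}\omega_Iy_Iw_I\,CBV^x(I).$$

It is therefore monotone in these $CBV$ values, so every $z$ in (ii) is feasible for every sample. Hence $L(\sigma_2')\le\mathbb E\,\bar L(z)=L(z)$, which proves (ii).

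For (iii), use the notation of B.2 with $\varepsilon=\varepsilon_0$, so that $B=\Phi^*+\varepsilon_0$. Take $t=[1-(E_1+E_2)/\varepsilon_0]^+$. If $t=0$, then $x^t=x^0$ is feasible. Otherwise, (15) gives

$$\bar\Phi(x^t)\le B-(1-t)\varepsilon_0+E_1+E_2=B.$$

So (16) holds, and the proof ends as before. ∎

## B.4 Proof of Proposition 5.1

**Upper bound.** Fix a subgame and let $x$ be the SES solution. Put $\delta_I=CBV^x(I)-CBV^{\sigma_2^*}(I)$ and $D=\max_I\delta_I$. Comparing the objective at $x$ and at $\sigma_2^*$ gives

$$(1-\alpha)(D-\Delta)+\alpha\,\hat p\cdot\delta\le(1-\alpha)\Delta.$$

The two best response properties used in B.2 give

$$\tilde p\cdot CBV^x\ge\tilde p\cdot u^{\sigma_1^*,x}\ge\tilde p\cdot u^{\sigma_1^*,\sigma_2^*}=\tilde p\cdot CBV^{\sigma_2^*}.$$

Thus $\tilde p\cdot\delta\ge0$. Since $D-\delta_I\ge0$ and $\hat p\le(1+\tau)\tilde p$,

$$D-\hat p\cdot\delta\le(1+\tau)(D-\tilde p\cdot\delta)\le(1+\tau)D.$$

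Hence $\hat p\cdot\delta\ge-\tau D$, and so $(1-(1+\tau)\alpha)D\le2(1-\alpha)\Delta$. This holds in every subgame, and (4) carries the bound to the root.

**Tightness.** Fix $\Delta>0$ and any $D\ge2\Delta$ with $(1-(1+\tau)\alpha)D<2(1-\alpha)\Delta$. Let $\rho=1/(2+2\tau)$, and let $\eta>0$ be small.

P1 secretly selects one of three top infosets of a single subgame. P2 then chooses between the payoff vectors $e=(0,0,0)$ and $f=(D,\,D-2\Delta,\,-C)$, where $C=((1-\rho)D-2\eta\Delta)/\rho>0$. Set

$$v=(\Delta,-\Delta,0),\qquad\tilde p=(1-\rho-\eta,\ \eta,\ \rho),\qquad\hat p=\tilde p+\tau\rho\,(-1,0,1).$$

Since $\tilde p\cdot f=0$, the pair $(\tilde p,e)$ is an equilibrium of value zero, and its value error is $\Delta$. For small $\eta$, the vector $\hat p$ is a distribution whose largest relative deviation from $\tilde p$ is $\tau$. Moreover, $\hat p\cdot f=-\tau(D-2\eta\Delta)$.

If P2 plays $f$ with probability $t$, the SES objective equals

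$$(1-\alpha)\Delta+t\big[(1-\alpha)(D-2\Delta)-\alpha\tau(D-2\eta\Delta)\big].$$

The bracket is negative for small $\eta$. So SES plays $f$ and has exploitability $D$. We can take $D$ arbitrarily close to the stated bound, and arbitrarily large if $(1+\tau)\alpha\ge1$.

The estimates $v$ can be made actual blueprint values. Give P2 one more action, played by the blueprint. After it, P1 chooses between $v(I)$, which is its blueprint choice, and a payoff larger than all others. Using this action raises every $CBV$, so the argument is unchanged. ∎

## B.5 Proof of Proposition 5.2

P1 secretly chooses $0$, $+$ or $-$. After $0$, play enters $S_0$. After $+$ or $-$, play enters $S_0$ with probability $1/2$, and otherwise enters a uniformly random one of $S_1,\dots,S_m$. This gives $W=3/2$ and $M=3$.

In each subgame, P2 passes or bets. Passing pays zero. A bet in $S_0$ pays P1 the amounts $(-1,1,-1)$ after $(0,+,-)$. A bet elsewhere pays $(-1,1)$ after $(+,-)$ in $G^+$, and pays zero in $G^-$. The model plays $0$.

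The payoffs of $+$ and $-$ are opposite, so P1 can secure zero. Always passing is therefore an equilibrium blueprint in both games, with exact values $v=0$. In $G^+$, always betting has exploitability zero and gain one, which is the largest possible gain.

A $0$-query rule bets in $S_0$ with the same probability $p$ in both games. Its gain is $p$, and its exploitability in $G^-$ is $p/2$. ∎

## B.6 Proof of Theorem 5.3

**The games.** Let $\gamma=\min\{1,\sqrt{T\ln(1+K)/(32Q)}\}$, and let $m$ be large. Chance privately gives P1 a uniform type $\theta\in\{1,2\}$. P1 then has two kinds of move.

- It may enter $S_0$. There P2 names a type, and P1 receives $\gamma\Delta$ if that type is $\theta$ and zero otherwise.
- It may choose a public line $\ell\in[T]$ and a private index $i\in[K]$. Chance then reveals a uniform board $b\in[m]$. In the resulting subgame $S_{\ell,b}$, P2 has a single action and P1 receives $\Delta\,c(\ell,b,\theta,i)$, where $c$ is a table of signs.

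Take $v=0$ and any fixed model. Every table gives $W=T+1$, $M=TK+1$ and value error $\Delta$. Reading $S_{\ell,b}$ reveals the $2K$ signs $c(\ell,b,\cdot,\cdot)$.

Put $\beta_\theta=\max_{\ell,i}\frac1m\sum_bc(\ell,b,\theta,i)$. If P2 names $\theta$ with probability $p_\theta$, then

$$\Phi=\frac\Delta2\sum_\theta\max\{\gamma p_\theta,\beta_\theta\}.$$

Let $\theta'$ be the type other than $\theta$. Comparing with the strategy that always names $\theta$ gives

$$\Phi-\Phi^*\ge\frac\Delta2\big(\gamma p_{\theta'}-|\beta_\theta-\gamma|-|\beta_{\theta'}|\big). \tag{17}$$

Under $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_{\theta,\ell}$, an index $i$ is first drawn uniformly, and the signs $c(\ell,\cdot,\theta,i)$ instead have mean $\gamma$. By the law of large numbers, the last two terms of (17) have expectation $o(1)$ under $\mathbb P_{\theta,\ell}$ as $m\to\infty$. This convergence does not depend on the rule.

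**The rule often names the wrong type.** Run the rule at $S_0$, and let $Q_\ell$ be the number of subgames of line $\ell$ that it reads. Put $k=\lfloor2Q/T\rfloor$. Let $\mathcal E_{\theta,\ell}$ be the event that $Q_\ell\le k$ and P2 names $\theta'$. By Markov's inequality,

$$\frac1{2T}\sum_{\theta,\ell}\mathbb P_0(\mathcal E_{\theta,\ell})=\frac1{2T}\sum_\ell\mathbb P_0(Q_\ell\le k)\ge\frac12\Big(1-\frac{Q}{T(k+1)}\Big)\ge\frac14.$$

Given the hidden index, the boards of a line are independent and identically distributed. We may therefore generate them in the order in which they are first read. The event $\mathcal E_{\theta,\ell}$ is then determined by the first $k$ boards of line $\ell$, the other lines, and the rule's randomness.

On these data, the likelihood ratio of $\mathbb P_{\theta,\ell}$ to $\mathbb P_0$ is

$$\Lambda=\frac1K\sum_{i=1}^K\prod_{r=1}^k(1+\gamma c_{r,i}),$$

where $c_{r,i}$ is the sign for $(\theta,i)$ on the $r$-th of those boards. Under $\mathbb P_0$, the $K$ products are independent with mean one. Since $k\gamma^2\le\ln(1+K)/16$,

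$$\mathrm{Var}_0(\Lambda)=\frac{(1+\gamma^2)^k-1}{K}\le\frac{(1+K)^{1/16}-1}{K}\le\frac1{16}.$$

The total variation distance on these data is thus at most $\frac12\sqrt{\mathrm{Var}_0(\Lambda)}\le\frac18$. It follows that the average of $\mathbb P_{\theta,\ell}(\mathcal E_{\theta,\ell})$ over $(\theta,\ell)$ is at least $1/8$.

**Conclusion.** By (17), the average excess exploitability is at least $\gamma\Delta/16-o(1)$, so some table attains this amount. Finally, $W\le2T$ and $H\le2\ln(1+K)$, which gives

$$\gamma\ge\frac1{\sqrt{128}}\min\Big\{1,\sqrt{\frac{WH}{Q}}\Big\}.$$

Since $16\sqrt{128}<200$, taking $m$ large enough proves the theorem. ∎
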